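\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\bar{e}}
\newcommand{\norm}[1]{\|#1\|}

\title[Unit-Distance Representations in Ellipsoids]{Approximation Thresholds for
Unit-Distance Representations of Graphs in Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

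\begin{abstract}
De Carli Silva and Tun\c{c}el introduced the problem of finding the smallest
ellipsoid of a given shape that contains a unit-distance representation of a
graph, together with its $\ell_p$ variants, and proved NP-hardness using singular
forms. We prove that every shape other than the ball is NP-hard to approximate.
For every shape and every finite $p$, the approximation threshold is exactly the
condition number $\kappa$ of the shape. For $p=\infty$ the threshold lies between
$\kappa/4$ and $\kappa$, the constant $1/4$ is best possible, and we characterize
the shapes for which it equals $\kappa$. The lower bounds use the recent theorems
on unique games and on $4$-to-$1$ games. We also prove, from classical results
alone, that exact computation is NP-hard for every positive definite shape other
than the ball.
\end{abstract}

\maketitle

\section{Introduction}

The smallest ball in which a graph can be drawn with all edges of unit length can
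be found by semidefinite optimization, and its radius is a function of the
Lov\'asz theta number of the complement~\cite{Lovasz,CST}. De Carli Silva and
Tun\c{c}el~\cite{CST} replaced the ball by an ellipsoid described by a positive
semidefinite matrix $A$. They obtained graph parameters $\Ecal_p(G;A)$ for
$p\in[1,\infty]$, where $p=\infty$ corresponds to the smallest enclosing
ellipsoid, and they proved that these parameters are NP-hard to compute.

Their proof takes $A$ of nullity two, so that the parameter vanishes exactly when
$G$ has a unit-distance representation in the plane. Much is known about such
restrictions on the dimension. Horvat, Kratochv\'{\i}l and Pisanski~\cite{HKP}
treat every fixed dimension from two on, Schaefer~\cite{Schaefer} shows that
planar realizability is complete for the existential theory of the reals, and
related rank constraints are studied in~\cite{ELV,CH}. For ellipsoids, these
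results concern forms with at least two zero eigenvalues. To our knowledge, no
hardness result was known for a positive definite form once the dimension is
large enough for every graph to be representable.

In this paper we treat every shape. The ball approximates an ellipsoid to within
the condition number $\kappa$ of its form, and we show that for finite $p$ no
polynomial-time algorithm does better, whatever the shape, unless
$\mathrm{P}=\mathrm{NP}$. For $p=\infty$ the same holds precisely when $\kappa$
is infinite or the two longest axes are equal. For the remaining shapes we
determine the threshold for $p=\infty$ only to within a factor of four, although
we show that it lies strictly between $1$ and $\kappa$. It follows that, for
every $p$, the ball is the only shape that admits an approximation scheme. This
gives a precise form to the remark in~\cite{CST} that the ball lies on the
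borderline of tractability.

The main result is Theorem~\ref{thm:main}. Its lower bounds come from colouring
the nodes according to their positions along the long axes, which forces the
monochromatic edges into the short axes. The hard instances are derived from two
recent preprints~\cite{FMW,UG}. Proposition~\ref{prop:exact}, on exact
computation, is independent of both.

\section{Preliminaries}

We write $[n]:=\{1,\dots,n\}$. The unit vectors are $e_1,e_2,\dots$, the all-ones
vector is $\ones$, and $\norm{\cdot}$ is the Euclidean norm. We regard $\R^d$ as a
subspace of $\R^{d+1}$. The circle $\R/\Z$ is denoted by $\T$, and
$\norm{x}_{\T}$ is the distance from $x$ to the nearest integer. Throughout,
$p\in[1,\infty]$ is fixed and is rational or infinite, and $n^{1/\infty}:=1$.

Input graphs are finite and simple. The size of a largest stable set of $G$ is
$\alpha(G)$. We write $G\to H$ if there is a homomorphism from $G$ to $H$, and
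likewise for digraphs. A \emph{$c$-colouring} is any map from the nodes to a set
of size $c$. It is \emph{proper} if no edge or arc is monochromatic. Walks in
digraphs are directed.

We say that it is NP-hard to distinguish two properties if some polynomial-time
map sends satisfiable formulas to objects with the first property and
unsatisfiable formulas to objects with the second. A nonnegative graph parameter
$f$ is \emph{approximable within} $\rho$ if a polynomial-time algorithm computes,
for each $G$, a rational number in $[f(G),\rho f(G)]$.

Bansal and Khot derived the next statement from the Unique Games Conjecture, which
is proved in~\cite{UG}.

\begin{theorem}[\cite{BK,UG}]\label{thm:BK}
For every $\delta>0$, it is NP-hard to distinguish $n$-node graphs in which two
disjoint stable sets cover at least $(1-\delta)n$ nodes from those with
$\alpha(G)\le\delta n$.
\end{theorem}

A \emph{$4$-to-$1$ game} consists of a bipartite multigraph with sides $U$ and
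$W$, alphabets $\Sigma$ and $\Lambda$, and for each edge $e$ a map
$\pi_e\colon\Sigma\to\Lambda$ all of whose fibres have size four. A labelling
$\ell$ maps $U$ to $\Sigma$ and $W$ to $\Lambda$. It satisfies the edge $e=vw$,
where $v\in U$, if $\pi_e(\ell(v))=\ell(w)$. The \emph{value} of the game is the
largest fraction of edges satisfied by a labelling.

\begin{theorem}[{\cite[Theorem~1.6 and Corollary~1.9]{FMW}}]\label{thm:FMW}
Let $\delta>0$.
\begin{enumerate}[(i)]
\item It is NP-hard to distinguish $4$-to-$1$ games of value $1$ from those of
value at most $\delta$, with alphabet sizes bounded in terms of $\delta$.
\item It is NP-hard to distinguish $n$-node graphs with $G\to K_8$ from those with
$\alpha(G)\le\delta n$.
\end{enumerate}
\end{theorem}

\section{Ellipsoids of fixed shape and the condition number}\label{sec:main}

Let $G=(V,E)$ be a graph on $n$ nodes. A map $u\colon V\to\R^d$ is a
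\emph{unit-distance representation} of $G$ if $\norm{u_i-u_j}=1$ for all
$ij\in E$. For a positive semidefinite $d\times d$ matrix $A$, the parameter
$\Ecal_p(G;A)$ of~\cite{CST} is the infimum of $\norm{(u_i^TAu_i)_{i\in V}}_p$
over all such maps.

A \emph{shape} is a nondecreasing sequence $a=(a_1,a_2,\dots)$ of nonnegative
reals, not all zero. Put $a_\infty:=\sup_k a_k$. The \emph{condition number} of
$a$ is $\kappa(a):=a_\infty/a_1\in[1,\infty]$. Set
\[
  Q(x):=\sum_k a_kx_k^2,\qquad
  \Ecal_p(G;a):=\Ecal_p\bigl(G;\Diag(a_1,\dots,a_n)\bigr).
\]
By eigenvalue interlacing, further dimensions do not change this
value~\cite[Theorem~5.3]{CST}. Thus $\Ecal_p(G;a)$ is the infimum of
$\norm{(Q(u_i))_{i\in V}}_p$ over the unit-distance representations of $G$ in all
dimensions. In particular, $G\to H$ implies
$\Ecal_\infty(G;a)\le\Ecal_\infty(H;a)$. If $a_1>0$, the infimum is attained by
compactness.

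The \emph{approximation threshold} $\rho_p(a)$ is the infimum of all $\rho\ge1$
such that $\Ecal_p(\,\cdot\,;a)$ is approximable within $\rho$. It is $\infty$ if
there is no such $\rho$.

\begin{theorem}\label{thm:main}
Assume $\mathrm{P}\ne\mathrm{NP}$. Let $a$ be a shape and let $\kappa:=\kappa(a)$.
\begin{enumerate}[(i)]
\item If $p<\infty$, then $\rho_p(a)=\kappa$.
\item We have $\rho_\infty(a)\le\kappa$, with equality if and only if $a_1=a_2$ or
$\kappa=\infty$.
\item If $\kappa<\infty$ and $\beta:=a_1/a_2$, then
\[
  \max\Bigl\{\frac14,\ \frac{16\beta}{(3+\beta)^2}\Bigr\}
  \le\frac{\rho_\infty(a)}{\kappa}\le\frac14+3\beta .
\]
\end{enumerate}
In particular, for every $p\in[1,\infty]$, we have $\rho_p(a)=1$ if and only if
$a$ is constant, and $\rho_p(a)<\infty$ if and only if $\kappa<\infty$.
\end{theorem}

Letting $\beta\to0$ in (iii) shows that the constant $1/4$ cannot be improved.
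Theorem~\ref{thm:BK} is used only for the bounded shapes in (i), and all the other
lower bounds come from Theorem~\ref{thm:FMW}. The case $a_1=a_2=0$ is the one
covered by earlier work~\cite{CST,HKP}.

In~\cite{CST} the matrix is part of the input. In that setting we obtain the exact
threshold for all $p$, including $p=\infty$.

\begin{corollary}\label{cor:input}
Let $p\in[1,\infty]$ and let $\kappa>1$ be rational. Consider inputs $(G,A)$, where
$A$ is a rational positive definite $V(G)\times V(G)$ matrix with
$\lambda_{\max}(A)\le\kappa\lambda_{\min}(A)$. Then $\Ecal_p(G;A)$ is approximable
within every $\rho>\kappa$ and, unless $\mathrm{P}=\mathrm{NP}$, within no
$\rho<\kappa$.
\end{corollary}

\begin{proof}
For the algorithm, approximate $\lambda_{\max}(A)\,\Ecal_p(G;I)$ as in
Section~\ref{sec:ball}. For the lower bound, apply Theorem~\ref{thm:main} to the
shape $(1,1,\kappa,\kappa,\dots)$.
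\end{proof}

Hardness of exact computation does not require Theorems~\ref{thm:BK}
and~\ref{thm:FMW}.

\begin{proposition}\label{prop:exact}
Let $a$ be a nonconstant shape with $a_1>0$, and let $p\in[1,\infty]$. There is an
integer $r\ge3$ such that it is NP-hard to decide, for a graph $G$ on $rN$ nodes,
whether $\Ecal_p(G;a)=N^{1/p}\Ecal_p(K_r;a)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\subsection{Approximation by the ball}\label{sec:ball}

Passing to Gram matrices gives
\[
  t_p(G):=\Ecal_p(G;I)=\min\bigl\{\norm{\diag(X)}_p :
  X\succeq0,\ X_{ii}-2X_{ij}+X_{jj}=1\ \ \forall ij\in E\bigr\}.
\]
This convex program has the strictly feasible point $\frac12I$, and the constraint
$\Tr(X)\le n$ may be added without changing its value. The value is $0$ if
$E=\varnothing$ and at least $1/4$ otherwise. Hence the ellipsoid method~\cite{GLS}
approximates $t_p$ within every $\rho>1$. The parameter $t:=t_\infty$ is the
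hypersphere number $\frac12(1-1/\vartheta(\overline G))$; see~\cite{Lovasz}
and~\cite[Theorems~3.1 and~3.5]{CST}. If $\kappa(a)<\infty$, then
\begin{equation}\label{eq:ball}
  a_1t_p(G)\le\Ecal_p(G;a)\le a_\infty t_p(G).
\end{equation}
Therefore $\rho_p(a)\le\kappa(a)$ for all $a$ and $p$.

\subsection{Colourings from unit-distance representations}

Let $P_m$ be the map that sets the first $m$ coordinates of a vector to zero, so
that
\begin{equation}\label{eq:tail}
  Q(x)\ge a_m\norm{P_mx}^2 .
\end{equation}

\begin{lemma}\label{lem:colour}
For every $m\ge1$ and $\eta\in(0,1)$ there is an integer $c=c(m,\eta)$ with the
following property. For every unit-distance representation $u$ of a graph $G$,
there is a $c$-colouring of $G$ such that $\norm{P_mu_i-P_mu_j}^2\ge1-\eta$ for
every monochromatic edge $ij$.
\end{lemma}

\begin{proof}
Choose a positive integer $M$ with $m/M^2\le\eta$, and put $c:=(M+1)^m$. Colour
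the node $i$ by the residues modulo $M+1$ of the integers
$\lfloor M[u_i]_k\rfloor$, $k\in[m]$. At the two ends of an edge, corresponding
integers differ by at most $M$. If the edge is monochromatic they are therefore
equal, and so $|[u_i]_k-[u_j]_k|<1/M$ for all $k\in[m]$.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $m\ge1$ and $\eta\in(0,1)$. If $G$ has $n$ nodes and
$\alpha(G)\le\eta n/c(m,\eta)$, then
$\Ecal_p(G;a)\ge\frac14(1-\eta)^2a_mn^{1/p}$.
\end{proposition}

\begin{proof}
Let $u$ be a unit-distance representation, and colour $G$ by
Lemma~\ref{lem:colour}. Take a maximal matching of monochromatic edges. The
unmatched nodes of any one colour form a stable set, so the matching has at least
$(1-\eta)n/2$ edges. By~\eqref{eq:tail}, each of its edges $ij$ satisfies
\[
  Q(u_i)+Q(u_j)\ge\tfrac12a_m\norm{P_mu_i-P_mu_j}^2\ge\tfrac12(1-\eta)a_m .
\]
Thus $\sum_iQ(u_i)\ge\frac14(1-\eta)^2a_mn$. Now use
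$\norm{\cdot}_p\ge n^{1/p-1}\norm{\cdot}_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

It remains to show that $\rho_p(a)\ge\kappa$. Fix $m$ with $a_m>0$, fix
$\eta\in(0,1)$, and let $0<\delta\le\eta/c(m,\eta)$.
Proposition~\ref{prop:stable} applies to every graph with $\alpha(G)\le\delta n$.

Suppose first that $a_\infty<\infty$. Let $G$ have two disjoint stable sets that
cover all but at most $\delta n$ nodes. Send one to $\frac12e_1$ and the other to
$-\frac12e_1$. Extend these two points to a regular simplex with unit edges, with
one new vertex for each remaining node. The new vertices have squared norm $3/4$,
so
\[
  \Ecal_p(G;a)\le\bigl(\tfrac14a_1+\delta^{1/p}a_\infty\bigr)n^{1/p}.
\]
By Theorem~\ref{thm:BK},
\[
  \rho_p(a)\ge\frac{(1-\eta)^2a_m}{a_1+4\delta^{1/p}a_\infty}.
\]
Let $\delta\to0$, then $\eta\to0$, and then $m\to\infty$.

Suppose next that $a_\infty=\infty$. If $G\to K_8$, then sending the $k$th colour
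class to $e_k/\sqrt2$ gives $\Ecal_p(G;a)\le\frac12a_8n^{1/p}$. This bound does not
depend on $m$, whereas $a_m\to\infty$. Hence $\rho_p(a)=\infty$ by
Theorem~\ref{thm:FMW}(ii). \qed

\section{Graph homomorphisms and monochromatic circular cliques}\label{sec:hom}

For $p=\infty$ the preceding argument breaks down, because a single exceptional
node can determine the objective value. This section constructs the instances
that we use instead.

For $\gamma\in(0,1/2]$, let $\Ccal_\gamma$ be the graph on $\T$ in which $x$ and $y$
are adjacent when $\norm{x-y}_\T\ge\gamma$. The \emph{circular clique}
$\Ccal_\gamma^N$ is the graph on $\Z_N$ in which $i$ and $j$ are adjacent when
$\norm{(i-j)/N}_\T\ge\gamma$. The map $x\mapsto\lfloor(2k+1)x\rfloor$ sends
adjacent points of $\Ccal_{k/(2k+1)}$ to residues that differ by $\pm k$ modulo
$2k+1$. Hence, with $C_{2k+1}$ denoting the odd cycle,
\begin{equation}\label{eq:cycle-hom}
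  \Ccal_{k/(2k+1)}\to C_{2k+1}\qquad\text{for all }k\ge1.
\end{equation}

\begin{proposition}\label{prop:mono}
Let $0<\gamma<\gamma'\le1/2$, and let $N,c\ge2$ be integers. It is NP-hard to
distinguish the following properties of a graph $G$:
\begin{enumerate}[(a)]
\item $G\to\Ccal_\gamma$;
\item for every $c$-colouring of $G$, there is a homomorphism
$\Ccal_{\gamma'}^N\to G$ with monochromatic image.
\end{enumerate}
\end{proposition}

Banakh, Barsukov and Nakajima~\cite{BBN} obtain statements of this kind for
monochromatic cliques under the Rich $2$-to-$1$ Conjecture, which we do not
assume. Our proof combines a long code reduction, after Dinur, Mossel and
Regev~\cite{DMR} and Guruswami and Sandeep~\cite{GS}, with iterated arc digraphs.
Colourings of arc digraphs were studied by Harner and Entringer~\cite{HE} and used
in hardness proofs by Krokhin, Opr\v{s}al, Wrochna and \v{Z}ivn\'y~\cite{KOWZ}.

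\subsection{A digraph without short closed walks}

We need the following consequence of a theorem of Haight. Its use in building
digraphs of large girth in which every small set has a common neighbour is due to
Anbalagan et al.~\cite{AHLNVW}.

\begin{theorem}[\cite{Haight}; see {\cite[Corollary~4.2]{AHLNVW}}]\label{thm:haight}
For every $k\ge1$ there are $q$ and $Y_0\subseteq\Z_q$ such that $Y_0-Y_0=\Z_q$ and
no sum of $k$ elements of $Y_0$, repetitions allowed, is zero.
\end{theorem}

The \emph{maximal correlation} of finitely valued random variables $X,X'$ is the
largest value of $\Ex f(X)f'(X')$ over real functions $f,f'$ such that $f(X)$ and
$f'(X')$ have mean $0$ and variance $1$. The value $1$ forces $f(X)=f'(X')$ almost
surely. So the maximal correlation is less than $1$ if the support of $(X,X')$,
viewed as a bipartite graph, is connected.

\begin{lemma}\label{lem:D}
For every $g\ge1$ there are a Cayley digraph $D$ on a group $\Z_q$ and a pair
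$(X,X')$ of random elements of $\Z_q^4$ such that
\begin{enumerate}[(i)]
\item $D$ has no closed walk with length in $[g]$;
\item $(X_i,X'_j)$ is always an arc of $D$, for all $i,j\in[4]$;
\item $X$ and $X'$ are uniformly distributed and have maximal correlation $\nu<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:haight} with $k=(4g)!$. No nonempty sum of at most $4g$
elements of $Y_0$ vanishes, since it could be repeated to give a vanishing sum of
$k$ elements. Put $Y:=Y_0+Y_0$, and let $(z,z')$ be an arc of $D$ when
$z'-z\in Y+Y$. Then (i) holds.

Any two residues lie in a common translate of $Y_0$. Given $z_1,\dots,z_4$, choose
$w,w',w''$ with $z_1,z_2\in w+Y_0$, $z_3,z_4\in w'+Y_0$ and $w,w'\in w''+Y_0$. Then
every $z_i$ lies in $w''+Y$. Thus every coset of the diagonal subgroup $\Z_q\ones$
of $\Z_q^4$ meets $Y^4$. Generate $\xi$ by choosing a uniformly random coset and
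then a uniformly random element of its intersection with $Y^4$. Let $\xi'$ be an
independent copy of $\xi$, let $z\in\Z_q$ be uniform and independent of both, and set
\[
  X:=z\ones-\xi,\qquad X':=z\ones+\xi'.
\]
Both are uniform, and $X'_j-X_i=\xi'_j+\xi_i\in Y+Y$. The support of $(X,X')$ is the
union over $z$ of the complete bipartite graphs $(z\ones-Y^4)\times(z\ones+Y^4)$.
Since $Y-Y=\Z_q$, the left sides of any two of them share a constant vector. The
support is therefore connected.
\end{proof}

Along a walk in $D$, a local rule can imitate a rotation of the circle. The
construction is the usual greedy choice of markers from symbolic dynamics;
see~\cite{Krieger}.

\begin{lemma}\label{lem:clock}
Let $g$ and $D$ be as in Lemma~\ref{lem:D}, and let $N\ge2$. There are $k\ge1$ and
a map $\theta$ from the walks in $D$ with $k$ nodes to $\T$ such that every walk
$z_1,\dots,z_{k+1}$ satisfies
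\[
  \bigl\|\theta(z_2,\dots,z_{k+1})-\theta(z_1,\dots,z_k)-1/N\bigr\|_\T\le\frac1{2g}.
\]
\end{lemma}

\begin{proof}
Every finite walk in $D$ extends to a walk $(z_i)_{i\in\Z}$. Given such a walk, mark
integers in rounds $0,\dots,q-1$. In round $z$, mark every $i$ with $z_i=z$ that is
not within distance $g$ of an integer marked in an earlier round. By
Lemma~\ref{lem:D}(i), integers marked in the same round are also more than $g$
apart. At the end, every integer is within distance $g$ of a mark. So consecutive
marks $m<m'$ satisfy $g<m'-m\le2g+1$.

For such $m,m'$, let $\sigma\in(-1/2,1/2]$ be congruent to $(m'-m)/N$ modulo $1$, and
put
\[
  \theta_i:=(i-m)\Bigl(\frac1N-\frac{\sigma}{m'-m}\Bigr)\bmod1
  \qquad(m\le i\le m').
\]
This is $0$ at both marks, so $\theta_i$ is well defined for all $i\in\Z$, and
$\norm{\theta_{i+1}-\theta_i-1/N}_\T\le1/(2g)$. Whether $i$ is marked depends only
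on the $z_j$ with $|j-i|\le gq$. Hence $\theta_i$ is a function of
$(z_{i-r},\dots,z_{i+r})$, where $r:=gq+2g+1$, and this function does not depend on
$i$. Take it as $\theta$, with $k:=2r+1$.
\end{proof}

\subsection{From games to digraphs}

For a function $f$ on a finite product space with the uniform measure, the
\emph{influence} $\Inf_i(f)$ is the expected variance of $f$ when all coordinates
but the $i$th are fixed. We use the following special case of a theorem of Mossel.

\begin{theorem}[{\cite[Theorem~1.14 and Proposition~1.15]{Mossel}}]\label{thm:mossel}
Let $X,X'$ be uniform on a finite set $\Omega$, with maximal correlation less than
$1$, and let $\mu\in(0,1)$. There are $\zeta,\tau>0$ such that the following holds
for every $n$. Let $(\mathbf X,\mathbf X')$ consist of $n$ independent copies of
$(X,X')$. If $f,f'\colon\Omega^n\to[0,1]$ have means at least $\mu$ and
$\min\{\Inf_i(f),\Inf_i(f')\}\le\tau$ for all $i$, then
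$\Ex f(\mathbf X)f'(\mathbf X')\ge\zeta$.
\end{theorem}

Fix $D$ and $(X,X')$ as in Lemma~\ref{lem:D}. Given a $4$-to-$1$ game, define a
digraph $B$, possibly with loops, on $U\times\Z_q^\Sigma$. It has an arc from $(v,x)$
to $(v',x')$ if the game has edges $e=vw$ and $e'=v'w$, not necessarily distinct,
such that $(x_\sigma,x'_{\sigma'})$ is an arc of $D$ whenever
$\pi_e(\sigma)=\pi_{e'}(\sigma')$.

\begin{lemma}\label{lem:B}
If the game has value $1$, then $B\to D$. For every $b\ge2$ there is $\delta>0$,
independent of the game and its alphabets, such that the game has value greater
than $\delta$ whenever $B$ has a proper $b$-colouring.
\end{lemma}

\begin{proof}
If $\ell$ satisfies all edges, then $(v,x)\mapsto x_{\ell(v)}$ is a homomorphism
from $B$ to $D$.

For the second assertion, take $\zeta,\tau$ from Theorem~\ref{thm:mossel} with
$\Omega:=\Z_q^4$ and $\mu:=1/b$. Choose $\eps\in(0,1)$ with $8\eps/(1-\nu)<\zeta$.
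Let $T$ be the averaging operator on functions on $\Z_q^\Sigma$ that resamples each
coordinate independently with probability $\eps$. It multiplies a character that
involves $j$ coordinates by $(1-\eps)^j$.

Fix a proper $b$-colouring of $B$. For each $v\in U$, let $\psi(v)$ be a most
frequent colour on $\{v\}\times\Z_q^\Sigma$, and let $f_v\colon\Z_q^\Sigma\to\{0,1\}$
be the indicator of that colour. Both $f_v$ and $Tf_v$ have mean at least $1/b$. Put
\[
  J_v:=\{\sigma\in\Sigma:\Inf_\sigma(Tf_v)>\tau/4\}.
\]
Since $\sum_\sigma\Inf_\sigma(Tf_v)\le\max_jj(1-\eps)^{2j}\le1/\eps$, we have
$|J_v|\le K:=4/(\eps\tau)$. We claim that
\begin{equation}\label{eq:meet}
  \pi_e(J_v)\cap\pi_{e'}(J_{v'})\ne\varnothing
  \quad\text{whenever }e=vw,\ e'=v'w\text{ and }\psi(v)=\psi(v').
\end{equation}

Group the coordinates of $f:=f_v$ by the fibres of $\pi_e$, and those of
$f':=f_{v'}$ by the fibres of $\pi_{e'}$. Both become functions on $\Omega^\Lambda$.
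By Lemma~\ref{lem:D}(ii), there is always an arc from $(v,\mathbf X)$ to
$(v',\mathbf X')$, so $\Ex f(\mathbf X)f'(\mathbf X')=0$.

Write $f=\sum_{S\subseteq\Lambda}f_S$ for the orthogonal decomposition in which
$f_S$ depends only on the coordinates in $S$ and has mean zero in each of them, and
similarly for $f'$. Components with different index sets are uncorrelated under
$(\mathbf X,\mathbf X')$, and those with the same index set $S$ have correlation at
most $\nu^{|S|}$ in absolute value. The operator $T$ is a contraction, it preserves
the decomposition, and $\norm{f_S-Tf_S}_2\le4\eps|S|\,\norm{f_S}_2$, with norms taken
in the uniform probability measure. Replacing $f$ by $Tf$ and then $f'$ by $Tf'$,
we get
\[
  \Ex\,Tf(\mathbf X)\,Tf'(\mathbf X')
  \le\sum_S8\eps|S|\nu^{|S|}\norm{f_S}_2\norm{f'_S}_2
  \le\frac{8\eps}{1-\nu}<\zeta .
\]
By Theorem~\ref{thm:mossel}, some $\lambda\in\Lambda$ has influence greater than
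$\tau$ on both $Tf$ and $Tf'$. The influence of a group of four coordinates is at
most the sum of their influences, so $\lambda\in\pi_e(J_v)\cap\pi_{e'}(J_{v'})$. This
proves~\eqref{eq:meet}.

For each $w\in W$ and each value taken by $\psi$ on the neighbours of $w$, choose one
edge $e=vw$ such that $\psi(v)$ has that value. Let $J_w$ be the union of the
corresponding sets $\pi_e(J_v)$, so $|J_w|\le bK$. By~\eqref{eq:meet}, $\pi_e(J_v)$
meets $J_w$ for every edge $e=vw$. Label each nonisolated node by an independent
uniformly random element of its set $J$. Each edge is then satisfied with
probability at least $1/(bK^2)$, so any smaller $\delta$ will do.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mono}}

Choose $g$ with $N/(2g)\le\gamma'-\gamma$, and take $D$, $k$ and $\theta$ from
Lemmas~\ref{lem:D} and~\ref{lem:clock}. Put $b_k:=cN$ and $b_j:=2^{b_{j+1}}$ for
$1\le j<k$. Take $\delta$ from Lemma~\ref{lem:B} with $b:=b_1$. We reduce from
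Theorem~\ref{thm:FMW}(i) with this $\delta$.

Given a game, form $B$. Let $B_j$ be the digraph whose nodes are the walks in $B$
with $j$ nodes, with an arc from $(z_1,\dots,z_j)$ to $(z_2,\dots,z_{j+1})$ for every
walk $z_1,\dots,z_{j+1}$. Thus $B_1=B$, and the nodes of $B_{j+1}$ are the arcs of
$B_j$. The graph $G$ has the same nodes as $B_k$. Join two nodes if $B_k$ has a walk
from one to the other of some length $j\in[N-1]$ with $\norm{j/N}_\T\ge\gamma'$. All
parameters are constants, so this takes polynomial time.

If the game has value $1$, apply the homomorphism $B\to D$ to each entry of a node
of $G$, and then apply $\theta$. The images of adjacent nodes are at distance at
least $\gamma'-N/(2g)\ge\gamma$ in $\T$. So $G$ has no loops and (a) holds.

Suppose that the game has value at most $\delta$. If $G$ has a loop, the reduction
outputs $K_{cN}$ instead, and this graph satisfies (b). Otherwise, consider a
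$c$-colouring of $G$. If $B_k$ has a monochromatic walk
$\omega_0,\dots,\omega_{N-1}$, then $j\mapsto\omega_j$ is the homomorphism required
in (b).

Assume that there is no such walk. Assign to each node its colour together with the
number of nodes of a longest monochromatic walk starting there. This is a proper
$b_k$-colouring of $B_k$. From a proper $b_{j+1}$-colouring of $B_{j+1}$ we obtain a
$b_j$-colouring of $B_j$ by giving each node the set of colours of its outgoing arcs.
It is proper, because the colour of an arc belongs to the set of its tail and not to
the set of its head. So $B$ has a proper $b_1$-colouring, contrary to
Lemma~\ref{lem:B}. \qed

\section{The extreme case $p=\infty$}

\subsection{Odd cycles and circular cliques}

We first place odd cycles in ellipsoids. The bound for the triangle is the case
$n=2$ of the last proposition in~\cite[Section~5]{CST}.

\begin{lemma}\label{lem:cycles}
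For every odd $k\ge1$, we have $\Ecal_\infty(C_{2k+1};a)\le a_1+2a_2/(k+1)$. If
$a_2>0$ and $\beta:=a_1/a_2$, then $\Ecal_\infty(K_3;a)\le a_2(3+\beta)^2/48$.
\end{lemma}

\begin{proof}
Let $h>0$ satisfy $h^2=1-k^2/(k+1)^2\le2/(k+1)$. Starting at the origin of $\R^2$,
take $k+1$ steps of the form $(k/(k+1),\pm h)$, with alternating signs, and insert
the step $(-1,0)$ between any two consecutive ones. Since $k+1$ is even, this is a
closed walk of $2k+1$ unit steps. It stays in $[-1,1]\times[-h,h]$, which gives the
first bound.

The points $\bigl(0,\frac{3+\beta}{4\sqrt3}\bigr)$ and
$\bigl(\pm\frac12,\frac{\beta-3}{4\sqrt3}\bigr)$ form a unit triangle, and $Q$ equals
$a_2(3+\beta)^2/48$ at each of them.
\end{proof}

Next we show that circular cliques with $\gamma'$ slightly above $1/3$ need almost
as large a ball as a triangle does. The theta numbers of circular cliques were
computed by Bachoc, P\^echer and Thi\'ery~\cite{BPT}. We need a bound that allows
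edges of unequal lengths, and we prove it directly.

\begin{lemma}\label{lem:fourier}
Let $L\ge1$, $N:=3\cdot2^{L+1}$ and $\gamma':=1/3+1/N$. If $y\colon\Z_N\to\R^d$
satisfies $\norm{y_i-y_j}^2\ge1-\eta$ for every edge $ij$ of $\Ccal_{\gamma'}^N$, then
\[
  \max_i\norm{y_i}^2\ge\frac{1-\eta}{3+16/L}.
\]
\end{lemma}

\begin{proof}
Choose $l\in[L]$ uniformly, then $s\in[2^l]$ uniformly, and put $j:=N/3+s$. Then
$\gamma'\le j/N\le1/2$, so $z$ and $z+j$ are adjacent for every $z\in\Z_N$.

Fix $k\in\Z_N$, and put $\xi:=\norm{k/N}_\T$ and
$\sigma_l:=2^{-l}\sum_{s=1}^{2^l}e^{2\pi\mathrm{i}ks/N}$. If $2^l\xi\le1/4$, we use the
bound $|\sigma_l-1|\le2\pi\,2^l\xi$, and these bounds sum to at most $\pi$. If
$2^l\xi>1/4$, we use the geometric series bound $|\sigma_l|\le1/(2^{l+1}\xi)$, and
these bounds sum to at most $4$. Since $\cos(2\pi k/3)\ge-1/2$, it follows that
\[
  \Ex\cos\frac{2\pi kj}{N}
  =\frac1L\sum_{l=1}^L\operatorname{Re}\bigl(e^{2\pi\mathrm{i}k/3}\sigma_l\bigr)
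  \ge-\frac12-\frac8L .
\]
For $z$ uniform in $\Z_N$ and independent of $j$, Parseval's identity now gives
\[
  1-\eta\le\Ex\norm{y_{z+j}-y_z}^2
  =\sum_k\Bigl(2-2\Ex\cos\frac{2\pi kj}N\Bigr)\norm{\hat y(k)}^2
  \le\Bigl(3+\frac{16}L\Bigr)\Ex\norm{y_z}^2.\qedhere
\]
\end{proof}

\subsection{Ellipsoids with a unique longest axis}

The first inequality in~\eqref{eq:ball} is tight for bipartite graphs. When
$a_1<a_2$ and $p=\infty$, it can be improved uniformly for all other graphs.

\begin{proposition}\label{prop:upper}
Let $a_1>0$ and $\beta:=a_1/a_2$. Let $G$ be a nonbipartite graph, and put
$s:=\Ecal_\infty(G;a)/a_1$. Then $t(G)\le(\frac14+3\beta)s$. If $\beta<1$, then also
$t(G)\le(1-\lambda)s$ for some $\lambda>0$ that depends only on $\beta$.
\end{proposition}

\begin{proof}
Let $u$ be an optimal representation, and write $u_i=x_i\oplus y_i$ with $x_i\in\R$.
Then
\begin{equation}\label{eq:inside}
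  x_i^2+\norm{y_i}^2/\beta\le s,\qquad\text{so}\qquad
  \norm{u_i}^2\le s\quad\text{and}\quad\norm{y_i}^2\le\beta s.
\end{equation}
As $G$ is not bipartite, some edge $ij$ has $x_ix_j\ge0$. For this edge,
$(x_i-x_j)^2\le s$ and $u_i^Tu_j\ge-\beta s$. Since $\norm{u_i-u_j}=1$, we get
\begin{equation}\label{eq:s}
  1\le(1+4\beta)s\qquad\text{and}\qquad1\le(2+2\beta)s.
\end{equation}

By~\eqref{eq:s}, the first assertion will follow from $t(G)\le\frac14+2\beta s$. Since
$t(G)\le1/2$, we may assume that $\beta s<1/8$. Put
$k:=\lfloor1/(4\beta s)\rfloor-1\ge1$. Every edge $ij$ satisfies
\[
  1\ge(x_i-x_j)^2\ge1-4\beta s\ge\frac k{k+1}\ge\Bigl(\frac{2k}{2k+1}\Bigr)^2 .
\]
So $i\mapsto x_i/2\bmod1$ is a homomorphism to $\Ccal_{k/(2k+1)}$, and $G\to C_{2k+1}$
by~\eqref{eq:cycle-hom}. Represent this cycle by a regular star polygon. By convexity
of the tangent on $[0,\pi/6]$,
\[
  4t(G)\le1+\tan^2\frac{\pi}{4k+2}\le1+\frac3{(2k+1)^2}\le1+\frac1{k+2}\le1+4\beta s,
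\]
which is enough.

Now let $\beta<1$. We will take $\lambda\le1/2$, so we may assume that $s\le1$. For
$\eps\in(0,1)$, put $S:=\{i:\norm{u_i}^2>(1-\eps)s\}$. By~\eqref{eq:inside}, every
$i\in S$ has $(1/\beta-1)\norm{y_i}^2<\eps s$. So the distance from $u_i$ to
$\{\pm\sqrt s\,e_1\}$ is bounded by a function of $\eps$ and $\beta$ that tends to $0$
with $\eps$. By~\eqref{eq:s}, these two points are at distance
$2\sqrt s\ge\sqrt{2/(1+\beta)}>1$. We can therefore fix $\eps$, depending only on
$\beta$, so that $S$ is stable.

Take a regular simplex with unit edges and one vertex at the origin. Let $v$ send
$S$ to the origin and the other nodes to distinct other vertices. With
$\lambda:=\eps/8$, the map $i\mapsto\sqrt{1-\lambda}\,u_i\oplus\sqrt\lambda\,v_i$ is a
unit-distance representation of $G$. Its squared norms are at most $(1-\lambda)s$ on
$S$. Outside $S$ they are at most $(1-\lambda)(1-\eps)s+\lambda$, which is at most
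$(1-\lambda)s$ because $s\ge1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}

Fix $m$ with $a_m>0$, fix $\eta\in(0,1)$, and put $c:=c(m,\eta)$. We apply
Proposition~\ref{prop:mono} twice.

First take $N=2$, $\gamma'=1/2$ and $\gamma=k/(2k+1)$ with $k$ odd. In case (a),
\eqref{eq:cycle-hom} and Lemma~\ref{lem:cycles} give
$\Ecal_\infty(G;a)\le a_1+2a_2/(k+1)$. In case (b), every colouring supplied by
Lemma~\ref{lem:colour} has a monochromatic edge, so
$\Ecal_\infty(G;a)\ge(1-\eta)a_m/4$ by~\eqref{eq:tail}. Letting $k\to\infty$,
$\eta\to0$ and $m\to\infty$ gives $\rho_\infty(a)\ge\kappa/4$. This settles the case
$\kappa=\infty$, and we assume from now on that $\kappa<\infty$.

Next take $\gamma=1/3$, and take $N$ and $\gamma'$ from Lemma~\ref{lem:fourier}. In
case (a) we have $G\to K_3$, so $\Ecal_\infty(G;a)\le a_2(3+\beta)^2/48$. In case (b),
let $u$ be any unit-distance representation of $G$. Colour $G$ by
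Lemma~\ref{lem:colour}, and let $h\colon\Ccal_{\gamma'}^N\to G$ be a homomorphism with
monochromatic image. Lemma~\ref{lem:fourier} applies to $y_i:=P_mu_{h(i)}$,
and~\eqref{eq:tail} yields $\Ecal_\infty(G;a)\ge(1-\eta)a_m/(3+16/L)$. Letting
$L\to\infty$, $\eta\to0$ and $m\to\infty$ gives
\begin{equation}\label{eq:triangle-gap}
  \rho_\infty(a)\ge\frac{16}{(3+\beta)^2}\cdot\frac{a_\infty}{a_2}
  =\frac{16\beta}{(3+\beta)^2}\,\kappa .
\end{equation}
If $a_1=a_2$, this and~\eqref{eq:ball} show that $\rho_\infty(a)=\kappa$.

For the upper bounds, the algorithm first tests whether $G$ is bipartite. If so,
$\Ecal_\infty(G;a)$ is $a_1/4$ when $G$ has an edge and $0$ otherwise. If not, the
algorithm approximates $a_\infty t(G)$. By~\eqref{eq:ball} and
Proposition~\ref{prop:upper},
\[
  \Ecal_\infty(G;a)\le a_\infty t(G)\le\mu\kappa\,\Ecal_\infty(G;a)
\]
holds with $\mu=\frac14+3\beta$, and also with $\mu=1-\lambda$ when $\beta<1$. Hence
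$\rho_\infty(a)\le\mu\kappa$, which completes the proof of (ii) and (iii).

Finally, the middle expression in~\eqref{eq:triangle-gap} exceeds $1$ unless
$a_1=a_2=a_\infty$. Together with (i) and (ii), this proves the last sentence of the
theorem. \qed

\medskip
We do not know the exact value of $\rho_\infty(a)$ when
$0<a_1<a_2\le a_\infty<\infty$. The ratio between our upper and lower bounds tends
to $1$ both as $\beta\to0$ and as $\beta\to1$.

\appendix

\section{Proof of Proposition~\ref{prop:exact}}\label{sec:app}

Khanna, Linial and Safra~\cite{KLS} proved that it is NP-hard to distinguish graphs
$H$ with $H\to K_3$ from those with $H\not\to K_4$. We may assume that $H$ has no
isolated nodes. Let $k$ be the number of terms of $a$ equal to $a_1$, and put
$r:=\max\{k,2\}+1$ and $N:=|E(H)|$.

For each edge $e$ of $H$, add a node $w_e$ adjacent to both ends of $e$. Then add a
clique $Z$ of $r-3$ nodes adjacent to all other nodes. In the resulting graph $H'$,
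each set $T_e:=e\cup\{w_e\}\cup Z$ is a clique of size $r$. Let $G$ have the nodes
$(e,i)$ with $i\in T_e$, and join $(e,i)$ to $(f,j)$ when $ij\in E(H')$.

The nodes of $G$ are partitioned into $N$ cliques of size $r$, so
$\Ecal_p(G;a)\ge N^{1/p}\Ecal_p(K_r;a)$. If $H\to K_3$, then $G\to K_r$, and equality
holds.

Conversely, suppose that equality holds. An optimal representation of $G$ is then
optimal on each clique of every partition into cliques of size $r$. Select one copy
in $G$ of each node of $H'$. Permuting the copies of a node is an automorphism of $G$,
so the selected copies of $T_e$ form a clique in such a partition. We thus have a
unit-distance representation $u$ of $H'$ that is optimal on every $T_e$. We will map
the nodes of $H$ to nonzero vectors in a plane so that adjacent nodes have
nonpositive inner product. The four half-open quadrants then show that $H\to K_4$.

\smallskip\noindent\emph{Case $k\ge2$.}
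Every unit-distance representation $v$ of $K_r$ satisfies
\[
  \sum_iQ(v_i)\ge a_1\sum_i\norm{v_i}^2\ge a_1(r-1)/2,
\]
with equality exactly when it lies in $\R^k$ and has centroid $0$. Such
representations exist because $r=k+1$, and they make all $Q(v_i)$ equal. By
H\"older's inequality they are precisely the optimal ones, for every $p$. So $u(Z)$
spans a subspace of dimension $k-2$ in $\R^k$. Project onto its orthogonal complement
in $\R^k$. Each triangle $e\cup\{w_e\}$ becomes a unit triangle centred at the origin
of this plane, as required.

\smallskip\noindent\emph{Case $k=1$.}
Here $r=3$. Let $v_1,v_2,v_3$ be an optimal triangle. Since $Q$ is positive definite,
optimality with respect to translations gives $\sum_j\lambda_jv_j=0$ for a
probability vector $\lambda$. For finite $p$, $\lambda_j$ is proportional to
$Q(v_j)^{p-1}$. For $p=\infty$, $\lambda$ is supported on the indices that maximize
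$Q(v_j)$. If $\lambda_1>1/2$, then in either case $Q(v_1)$ is maximal. The triangle
inequality for the norm $Q^{1/2}$, applied to
$\lambda_1v_1=-\lambda_2v_2-\lambda_3v_3$, then gives $\lambda_1\le1-\lambda_1$, a
contradiction. So all $\lambda_j\le1/2$. The vectors $v_j$ have the same Gram matrix
as the vectors $(e_j-\lambda)/\sqrt2$. Hence they are nonzero, they span a plane
$\Pi$, and
\[
  2v_i^Tv_j=\norm{\lambda}^2-\lambda_i-\lambda_j\le\tfrac12-\tfrac12=0\qquad(i\ne j).
\]

We claim that $e_1\in\Pi$. Otherwise the restriction of $Q$ to $\Pi$ has eigenvalues
$b_1\le b_2$ with $b_1>a_1$ and $b_2\ge a_2$. Move the triangle by the linear isometry
that takes corresponding orthonormal eigenvectors to $e_1$ and $e_2$. No value
$Q(v_j)$ increases, and the value strictly decreases unless the new vertex lies on
the $e_2$-axis. For finite $p$ this contradicts optimality. For $p=\infty$, the new
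triangle is optimal, and its vertices that maximize $Q$ lie on the $e_2$-axis. As its
weights $\lambda_j$ are also at most $1/2$, two of its vertices are $\pm\frac12e_2$
and the third is $\pm\frac{\sqrt3}2e_1$. So the optimal value is $a_2/4$, and
$3a_1\le a_2$. But Lemma~\ref{lem:cycles} then bounds the optimal value by
$a_2(10/3)^2/48<a_2/4$. This proves the claim.

Finally, map $x\oplus y$, where $x\in\R$, to $(x,\pm\norm y)\in\R^2$, using the sign
of the first nonzero coordinate of $y$ when $y\ne0$. This map is a linear isometry on
every two-dimensional subspace that contains $e_1$. Composing it with $u$ gives the
required vectors. \qed

\end{document}
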